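\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Si}{\mathring{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pos}[1]{\lVert #1\rVert_{+}}
\newcommand{\cl}{\mathsf{c}}

\title{Alternating Interior-Boundary Policy Iteration:\\
A Corrected Convergence Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov decision process whose states form clusters joined by bottlenecks can be attacked by updating cluster interiors and bottlenecks in turn. Bouvrie and Maggioni (2012) state that their algorithm of this kind converges from every initial condition if each bottleneck update uses $N$ averaging sweeps with $\gamma^N<1/2$, where $\gamma$ is the largest discount factor. That statement is false. On a four-state problem with $\gamma=3/4$, the algorithm fails for every such $N$. We give a short, elementary proof that the algorithm converges when $\gamma^2+\dots+\gamma^{N+1}<1$, and show that no weaker condition on $\gamma$ and $N$ suffices. The same proof yields the original conclusion for every $\gamma$ and every $N$, once each bottleneck keeps the larger of its first and last average. In both cases the convergence is geometric.
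\end{abstract}

\section{Introduction}

A large planning problem becomes much cheaper when it can be cut into pieces that interact through only a few states. In the multiscale framework of \citet{BM12} the pieces are called clusters, and the states joining them are called bottlenecks. A compressed problem supplies initial values at the bottlenecks. The solver then alternates between policy iteration inside the clusters and local averaging on the bottlenecks. Its initial data may come from a crude model or from a different task, so one wants a guarantee that holds from any starting point.

The theorem in Section~3.3.4 of that paper offers such a guarantee. It allows any initial policy, and any compression policies under which the cluster boundaries are reachable. It asserts that the iterates tend to the optimal value function if the number $N$ of averaging sweeps per bottleneck update satisfies
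\begin{equation}\label{eq:old}
N>\log_\gamma\tfrac12 ,
\end{equation}
where $\gamma$ is the largest discount factor. The argument given there studies the upper and lower limits of the iterates, and refers to two theorems of \citet{WB93} for its main steps.

\emph{We do not prove that statement as printed, because it is false.} We prove two things in its place.
\begin{itemize}
\item For the unchanged algorithm, the exact condition on $\gamma$ and $N$ that guarantees convergence is
\begin{equation}\label{eq:new}
\gamma^2+\gamma^3+\dots+\gamma^{N+1}<1 .
\end{equation}
This bounds $N$ from above. If $\gamma\ge1/\sqrt2$, no $N$ satisfies both \eqref{eq:old} and \eqref{eq:new}.
\item With one extra comparison per bottleneck, the algorithm converges for every problem, every initial condition and every $N\ge1$. For this version the original conclusion holds in full, and \eqref{eq:old} is not needed.
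\end{itemize}
One argument proves both convergence statements. It follows a single number: the largest amount by which a current value exceeds its own one-step average. Policy improvement cannot increase this number, and a full pass shrinks it by a fixed factor. The only result taken from elsewhere is Bellman's optimality equation.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:solve} recalls the algorithm and proves convergence, and Section~\ref{sec:examples} gives the counterexample. Earlier work is discussed in Section~\ref{sec:related}, and remaining questions in Section~\ref{sec:discussion}.

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Markov Decision Processes}

We consider a Markov decision process (MDP) with finite state and action sets $S$ and $A$, transition probabilities $P(s,a,s')$, rewards $R(s,a,s')$ and discount factors $\Gamma(s,a,s')\in(0,1)$. Actions always range over those feasible at the state in question. Let $\gamma<1$ be the largest discount factor on a transition of positive probability. For $V:S\to\mathbb R$ and a stochastic policy $\pi$, put
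\begin{gather*}
Q_V(s,a)=\sum_{s'}P(s,a,s')\bigl[R(s,a,s')+\Gamma(s,a,s')V(s')\bigr],\\
(T_\pi V)(s)=\sum_a\pi(s,a)Q_V(s,a),\qquad (TV)(s)=\max_aQ_V(s,a).
\end{gather*}
Thus $T_\pi V\le TV$. The optimal value function $V^*$ is the unique solution of $V^*=TV^*$ \citep[see][Sec.~2.1]{Ber18}.

\subsection{Notation}

Inequalities between functions are pointwise, and hold on all of $S$ unless a subset is named. Write $\pos f=\max\{0,\max_sf(s)\}$. The weights $P\Gamma$ in $Q_V(s,a)$ are non-negative and sum to at most $\gamma$, so
\begin{equation}\label{eq:basic}
T_\pi U-T_\pi W\le\gamma\pos{U-W},\qquad TU-TW\le\gamma\pos{U-W}.
\end{equation}

Let $\B\subseteq S$ be the set of bottlenecks and $\Si=S\setminus\B$ the interior. A cluster is a connected component of $\Si$ in the transition graph, together with the adjacent bottlenecks. We measure the direct coupling among bottlenecks by
\[
\beta=\max_{b\in\B,\;a}\ \sum_{s'\in\B}P(b,a,s')\Gamma(b,a,s')\le\gamma,
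\]
and set $c_N=1+\beta+\dots+\beta^{N-1}$ for $1\le N\le\infty$.

\section{Multiscale Solution of MDPs}\label{sec:solve}

We recall Algorithm~2 of \citet{BM12}, keeping its step numbers. Fix a blending parameter $\lambda\in(0,1]$. To \emph{improve} a policy $\sigma$ at a state $s$, given values $U$, is to replace $\sigma(s,\cdot)$ by $\pi(s,\cdot)=\lambda\delta_{a}+(1-\lambda)\sigma(s,\cdot)$, where $a$ is any maximizer of $Q_U(s,\cdot)$. At every improved state,
\begin{equation}\label{eq:improve}
T_\pi U=\lambda TU+(1-\lambda)T_\sigma U\ \ge\ T_\sigma U .
\end{equation}

Steps 1--3 compress the MDP, solve the compressed problem, and use its solution as the initial values on $\B$. Starting from these values and a policy $\pi_0$, the algorithm repeats the following \emph{pass}.
\begin{enumerate}\setcounter{enumi}{3}\itemsep0pt
\item With the values on $\B$ fixed, solve $U=T_\sigma U$ on $\Si$, where $\sigma$ is the current policy.
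\item[5--6.] Improve the policy on $\Si$.
\setcounter{enumi}{6}
\item Optionally, repeat Steps 4--6 a finite number of times.
\item Improve the policy on $\B$.
\item With the values on $\Si$ fixed, update the values on $\B$ (Section~\ref{sec:bottleneck}).
\item Return to Step 4.
\end{enumerate}
Let $V^k$ be the value function at the end of the $k$-th pass.

\subsection{Solving Localized Sub-Problems}

By \eqref{eq:basic}, the linear system in Step~4 has a unique solution. It splits into one system per cluster, which is what makes the algorithm cheap. All we need to know about it is a maximum principle.

\begin{lemma}\label{lem:max}
Suppose that $U\le T_\pi U$ and $W=T_\pi W$ on $\Si$, and that $U-W\le t$ on $\B$, where $t\ge0$. Then $U-W\le T_\pi U-W\le\gamma t$ on $\Si$.
\end{lemma}
\begin{proof}
Let $m=\pos{U-W}$. On $\Si$ we have $U-W\le T_\pi U-W=T_\pi U-T_\pi W\le\gamma m$. Hence $m\le\max\{t,\gamma m\}$, which forces $m\le t$.
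\end{proof}

In particular, \emph{Step~7 never lowers a value}. Indeed, by \eqref{eq:improve}, the output $U$ of Step~4 satisfies $U\le T_\pi U$ on $\Si$ for the improved policy $\pi$. The lemma therefore applies with $t=0$ to the next solution $W$.

\subsection{Bottleneck Updates}\label{sec:bottleneck}

Let $U$ and $\pi$ be the values and the policy on entering Step~9. The averaging sweeps produce $U_0=U$ and
\[
U_{j}=T_\pi U_{j-1}\ \text{ on }\B,\qquad U_{j}=U\ \text{ on }\Si .
\]
The algorithm also permits an exact solve on $\B$. We include it as the case $N=\infty$: the limit $U_\infty=\lim_jU_j$ satisfies the same equations, with the convention $\infty-1=\infty$. We consider two choices for the output $V$ of Step~9:
\[
V=U_N\quad\text{(the \emph{original} update)},\qquad
V=\max\{U_1,U_N\}\quad\text{(the \emph{guarded} update)}.
\]
The maximum is taken state by state. The guard adapts a device of \citet{BY10}.

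\subsection{Proof of Convergence}

\begin{theorem}\label{thm:main}
Take any initial policy, any initial values on $\B$, any $\lambda\in(0,1]$ and any $1\le N\le\infty$. Suppose that Step~9 uses either
\begin{enumerate}\itemsep0pt
\item[(a)] the original update, with $\gamma^2c_N<1$; or
\item[(b)] the guarded update.
\end{enumerate}
Then $\max_{s\in S}|V^*(s)-V^k(s)|\to0$ geometrically.
\end{theorem}

\begin{proof}
Put $c=c_N$ in case (a) and $c=1$ in case (b), so that $\rho:=\max\{\gamma,\gamma^2c\}<1$. Fix a pass. Let $U$ and $\sigma$ be the values and the policy just after its last execution of Step~4, and set
\[
\eps=\pos{U-T_\sigma U}.
\]
Let $\pi$ and $V$ be the policy and the values at the end of the pass. Define $U',\sigma',\eps'$ for the next pass as $U,\sigma,\eps$ were defined for this one. Then \eqref{eq:improve} holds on all of $S$, and on $\B$ we have $U'=V$ and $\sigma'=\pi$.

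\medskip\noindent\emph{Values fall very little.}
By \eqref{eq:improve}, $U_0-U_1\le\eps$. The sweeps change values only on $\B$, so induction gives $U_j-U_{j+1}\le\beta^j\eps$. Summing these bounds in case (a), and using $V\ge U_1$ in case (b), we get
\begin{equation}\label{eq:dropB}
U-U'\le c\eps\quad\text{and}\quad T_\pi U-U'\le c\eps\qquad\text{on }\B .
\end{equation}
On $\Si$ we have $U=T_\sigma U\le T_\pi U$. So Lemma~\ref{lem:max} applies, with $t=c\eps$, to the first solution $W$ computed in the next pass. Step~7 never lowers a value, so $U'\ge W$ and
\begin{equation}\label{eq:dropI}
U-U'\le T_\pi U-U'\le\gamma c\eps\qquad\text{on }\Si .
\end{equation}

\medskip\noindent\emph{The number $\eps$ contracts.}
Let $b\in\B$. Under either update, $U'(b)=U_j(b)$ for some $j\in\{1,N\}$ such that $U_j\le U'$ on all of $\B$. On $\B$ we then have $U_{j-1}-U'\le U_{j-1}-U_j\le\eps$. On $\Si$ we have $U_{j-1}-U'\le\gamma c\eps$, by \eqref{eq:dropI}. Hence
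\[
(U'-T_{\sigma'}U')(b)=(T_\pi U_{j-1}-T_\pi U')(b)\le\gamma\max\{\eps,\gamma c\eps\}=\rho\eps .
\]
Since $U'=T_{\sigma'}U'$ on $\Si$, this proves $\eps'\le\rho\eps$.

\medskip\noindent\emph{The error is controlled by $\eps$.}
From $U\le T_\sigma U+\eps\le TU+\eps$ and \eqref{eq:basic} we get $U-V^*\le\gamma\pos{U-V^*}+\eps$, so
\[
\pos{U-V^*}\le\frac{\eps}{1-\gamma}.
\]
In the other direction, \eqref{eq:dropB}, \eqref{eq:dropI} and \eqref{eq:improve} give $U'\ge T_\pi U-c\eps\ge\lambda TU+(1-\lambda)U-(c+1)\eps$. Subtracting this from $V^*=\lambda TV^*+(1-\lambda)V^*$ yields
\[
\pos{V^*-U'}\le q\,\pos{V^*-U}+(c+1)\eps,\qquad q:=1-\lambda(1-\gamma)<1 .
\]
In pass $k$ we have $\eps=O(\rho^k)$, so the last two displays give $\max_s|U(s)-V^*(s)|=O(k\max\{q,\rho\}^k)$. The same bound holds for $V^k=V$, which equals $U$ on $\Si$ and $U'$ on $\B$.
\end{proof}

The initial values are arbitrary, so the theorem covers every choice of compression policies. Since $\beta\le\gamma$, condition \eqref{eq:new} implies the inequality in (a). In particular, the unchanged algorithm converges whenever $N=1$. It converges for all $N$ if $\gamma<(\sqrt5-1)/2$, or if no bottleneck can move in one step to a bottleneck, itself included ($\beta=0$).

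\section{Examples}\label{sec:examples}

\subsection{A Four-State Counterexample}

Take two bottlenecks $b_1,b_2$, two interior states $s_1,s_2$, and a constant discount factor $\gamma$. Transitions are deterministic, and $R(s,a,s')$ does not depend on $s'$. For $i=1,2$:
\begin{center}
\begin{tabular}{c|c|c|c}
State & Action & Next state & Reward\\\hline
$b_i$ & \texttt{stay} & $b_i$ & $-1$\\
$b_i$ & \texttt{go} & $s_i$ & $+1$\\
$s_i$ & \texttt{go} & $b_{3-i}$ & $-1/\gamma$
\end{tabular}
\end{center}
The clusters are $\cl_i=\{s_i,b_1,b_2\}$, and their boundaries are reachable under every policy. Here $\beta=\gamma$, so \eqref{eq:new} fails exactly when $\gamma^2c_N\ge1$. Bellman's equation is solved by $V^*(b_i)=0$ and $V^*(s_i)=-1/\gamma$.

\begin{proposition}\label{prop:cycle}
Suppose that $\gamma^2c_N\ge1$, and run the original algorithm on this MDP with $\lambda=1$. There are compression policies such that, for every $\pi_0$ and with or without Step~7,
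\[
\max_{s}|V^*(s)-V^k(s)|>\tfrac12\qquad\text{for all }k .
\]
\end{proposition}

\begin{proof}
Let $h$ be the higher and $\ell$ the lower of the two bottleneck values. We show that after Step~3, and after every pass,
\begin{equation}\label{eq:inv}
0<h<\frac2{1-\gamma}\qquad\text{and}\qquad h-\ell\ge\gamma^{-2}.
\end{equation}
This suffices, since $V^*(b_1)=V^*(b_2)$ and $\gamma^{-2}>1$.

\medskip\noindent\emph{Initialization.}
Compress both clusters with the policy that goes at $b_1$ and stays at $b_2$. In \citet[Sec.~3.2 and Eq.~(5)]{BM12}, a coarse action runs such a policy in one cluster until the next visit to a bottleneck, and a move out of that cluster is replaced by a self-loop. Both coarse actions at $b_2$ are therefore self-loops with reward $-1$. At $b_1$, the coarse action for $\cl_2$ is a self-loop with reward $+1$, the largest reward in the problem. The coarse solution is thus $h=1/(1-\gamma)$ at $b_1$ and $\ell=-1/(1-\gamma)$ at $b_2$.

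Since $2/(1-\gamma)>c_N\ge\gamma^{-2}$, all inequalities in \eqref{eq:inv} are strict. The coarse solution depends continuously on the compression policies. So \eqref{eq:inv} still holds if these are mixed with a small amount of the uniform policy, as prescribed in Section~3.2.1 of that paper.

\medskip\noindent\emph{One pass.}
Assume \eqref{eq:inv}. Interior states have only one action, so Steps 4--7 return $U(s_i)=-1/\gamma+\gamma U(b_{3-i})$. Therefore
\[
Q_U(b_i,\texttt{stay})=\gamma U(b_i)-1,\qquad Q_U(b_i,\texttt{go})=\gamma^2U(b_{3-i}).
\]
In Step~8 the higher bottleneck chooses \texttt{stay} and the lower one chooses \texttt{go}, because
\[
\gamma^2\ell\le\gamma^2h-1<\gamma h-1
\qquad\text{and}\qquad
\gamma\ell-1<\gamma h-2<\gamma^2h .
\]
Step~9 then gives the lower bottleneck the value $h'=\gamma^2h$, and the higher one the value $\ell'=\gamma^Nh-c_N$ (with $\gamma^\infty=0$). The hypothesis forces $N\ge2$, so $h'-\ell'\ge c_N\ge\gamma^{-2}$. Also $0<h'<h$. Thus \eqref{eq:inv} holds again, with the roles of the bottlenecks exchanged.
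\end{proof}

No ties occur in this proof. The order of updates within a sweep is also irrelevant, since neither bottleneck reads the value of the other. Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:cycle} together give the following.

\begin{corollary}\label{cor:sharp}
Fix $\gamma\in(0,1)$ and $1\le N\le\infty$. The original algorithm converges to $V^*$ for all MDPs with largest discount factor $\gamma$, all bottleneck sets, all initial and compression policies, and all $\lambda\in(0,1]$, if and only if \eqref{eq:new} holds.
\end{corollary}

If $\gamma\ge1/\sqrt2$, then \eqref{eq:old} forces $N\ge3$, while $\gamma^2+\gamma^3+\gamma^4>1$. The example then defeats every $N$ allowed by \eqref{eq:old}, and the exact update as well. For instance, let $\gamma=3/4$ and $N=3$, so that $\gamma^N=27/64<1/2$. The values at $(b_1,b_2)$ are
\[
(4,-4),\quad\bigl(-\tfrac58,\tfrac94\bigr),\quad\bigl(\tfrac{81}{64},-\tfrac{349}{256}\bigr),\quad\dots
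\]
They approach the cycle formed by $(0,-\tfrac{37}{16})$ and $(-\tfrac{37}{16},0)$, whereas the optimal values are $(0,0)$.

\subsection{Two Variations}

\noindent\emph{Exact coarse values.}
The failure is not an artifact of the compression step. Suppose that $\gamma^2c_N>1$, and give $s_1$ a second action, also leading to $b_2$, with reward $-5/\gamma$. Start from the optimal bottleneck values $(0,0)$ and the uniform policy, take $\lambda=1$, and skip Step~7. The first solve gives $U(s_1)=-3/\gamma$, so $Q_U(b_1,\texttt{go})=-2$ and $b_1$ chooses \texttt{stay}. The new action is discarded for good, but the pass ends at $(-c_N,0)$. From then on the bottleneck with value $0$ stays, since $-1>-\gamma^2c_N$, and the other one goes. The values alternate between $(-c_N,0)$ and $(0,-c_N)$ forever.

\medskip\noindent\emph{Global $N$-step updates.}
The argument of \citet{BM12} rests on the fact that $T_\pi^N$ shrinks oscillations by the factor $\gamma^N$. This is an estimate for one fixed $\pi$. In our example the oscillation comes from the changes of $\pi$, and its limiting size $c_N$ grows with $N$.

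Step~9 also differs from $T_\pi^N$ in that it freezes the interior. However, redefining it as $V=T_\pi^NU$ on $\B$ would not save the statement. In the preceding variation, insert $N-2$ zero-reward interior states between each $s_i$ and $b_{3-i}$. After the first pass, \texttt{go} at $b_i$ is worth $\gamma^NU(b_{3-i})$. The two versions of Step~9 give the same values in every pass, and the same cycle occurs whenever $\gamma^Nc_N>1$. For $\gamma=0.9$ and $N=7$ we have $\gamma^N<1/2$ and $\gamma^Nc_N>2$.

\section{Related Work}\label{sec:related}

\subsection{Modified Policy Iteration}

The algorithm studied here is due to \citet{BM12}, and is a block form of modified policy iteration \citep{PS78}. The plan of our proof is borrowed from the synchronous theory, where one shows that one side of the Bellman residual decays and then bounds the error from above and below. Versions of this argument appear in \citet{Tsi02}, \citet{CR13}, \citet{Sch15} and \citet[Sec.~2.5.1]{Ber18}. The decay is immediate when all states are updated together, but it can fail for block updates. What we add is the estimate $\eps'\le\rho\eps$ for the alternating scheme, and an example showing that the resulting threshold is exact. Lemma~\ref{lem:max} is the standard discrete maximum principle.

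\subsection{Asynchronous Policy Iteration}

\citet{WB93} showed that policy iteration can cycle when improvements and evaluations are interleaved in an unfavorable order. Proposition~\ref{prop:cycle} is an instance of their phenomenon, in which the order is the one imposed by the algorithm. \citet{Chen26} gives a recent cycling example for a different method, Monte Carlo optimistic policy iteration with nonuniform sampling. We know of no earlier correction to the theorem of \citet{BM12}, and of no other proof offered for it.

Restricting evaluation steps to move values in one direction is an idea of \citet{SG93}. \citet{BY10,BY12} obtain convergence from any initial condition by comparing evaluations with the value recorded at the most recent policy improvement. Our guard is of this kind. Their methods apply the comparison at all states and tolerate arbitrary asynchrony. Theorem~\ref{thm:main}(b) concerns one schedule and needs the comparison only on $\B$, so the cluster problems remain ordinary linear systems. Its proof does not use their results.

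\section{Discussion}\label{sec:discussion}

Repeated averaging can lower a bottleneck value by as much as $c_N\eps$. That loss is discounted at least twice on its way through the interior to another bottleneck, which explains the threshold $\gamma^2c_N<1$. The guard limits the loss to $\eps$ and leaves all gains intact. Once $\eps=0$, which is the classical condition for monotone convergence, the sweeps only increase values and the guarded and original algorithms coincide from then on.

Two questions remain open. First, the counterexample uses $\lambda=1$, the value used in the experiments of \citet{BM12}. For a fixed $\lambda<1$, condition \eqref{eq:new} is sufficient, but we have not shown that it is necessary. Second, Theorem~\ref{thm:main} treats sweeps that update all bottlenecks simultaneously. For sweeps that overwrite values one at a time the counterexample still applies, but we have not determined the exact threshold.

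\end{document}
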